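\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{The exact cost of edge differential privacy for synthetic networks in dense sender--receiver models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

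\begin{abstract}
We ask how close, in total variation, the law of an $\epsilon$-edge differentially private synthetic network can be to the law of the original network. This distance measures the worst loss over all downstream analyses. We consider dense directed networks with independent arcs whose log-odds are smooth functions of a sender parameter and a receiver parameter. For every fixed $\epsilon>0$, under nondegeneracy conditions on the Fisher information, the local minimax distance is $2\Phi(\kappa/\sqrt8)-1+o(1)$, where $\kappa$ is an explicit function of $\epsilon$ and the curvature of the model. The result covers additive models with a smooth increasing link and regular low-rank models. For additive models it also holds globally over a bounded box, and the distance vanishes only for the $p_0$ model. The optimal mechanism uses a trusted curator. It combines edge flipping with noisy node scores, and then adds further noise along one half of the spectrum of a residual matrix. For edge flipping alone, with any post-processing, the distance tends to one.
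\end{abstract}

\section{Introduction}

The links of a social network are often confidential, while the people who want to study the network cannot list their analyses in advance. A data holder would therefore like to publish one synthetic network that protects every link and can be analyzed in place of the original. The usual standard of protection is edge differential privacy [\cite{dmns}, \cite{nrs}].

Two kinds of mechanism have been studied. Output perturbation adds noise to summaries such as degrees [\cite{ks}, \cite{yan}, \cite{mn}]. Input perturbation flips each edge at random and releases a whole graph [\cite{kks}, \cite{hsn}, \cite{chang}, \cite{vh}]. \cite{syj} compared the two in the $p_0$ model for directed networks. They proved asymptotic normality of an estimator based on the flipped graph and found that its variance is inflated. They interpreted this as the price of releasing a whole network that supports many downstream tasks.

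These works judge a release by particular tasks, such as estimation or clustering. They leave open what the price of supporting \emph{all} tasks is when the mechanism is chosen optimally. In this paper we compute that price for dense sender--receiver models with independent arcs and fixed $\epsilon$. It is determined by
\begin{equation}\label{eq:kappa}
\kappa_n^2(\epsilon,\theta)=\sum_{i\ne j}
\frac{p_{ij}(1-p_{ij})\,\big\|I_i^{-1/2}\,(\nabla_\alpha\nabla_\beta^\top\eta_{ij})\,J_j^{-1/2}\big\|_F^2}
{\{1+(\mathrm e^{\epsilon}-1)\min(p_{ij},1-p_{ij})\}^2}.
\end{equation}
Here $p_{ij}$ and $\eta_{ij}$ are the probability and log-odds of the arc $i\to j$. The matrices $I_i$ and $J_j$ are the Fisher informations of the sender parameter $\alpha_i$ and the receiver parameter $\beta_j$.

There are three main results.
(1) Under smoothness and nondegenerate node informations, no private mechanism, local or centralized, can keep the total variation distance asymptotically below $2\Phi(\kappa_n/\sqrt8)-1$ throughout a shrinking neighborhood of $\theta$.
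(2) If the Fisher information also has a spectral gap, an explicit centralized mechanism that knows the neighborhood attains this bound. Its first stage combines input and output perturbation and reaches $2\Phi(\kappa_n/2)-1$. Its second stage adds \emph{more} noise, which moves the synthetic law closer to the true law.
(3) For models $p_{ij}=F(\alpha_i+\beta_j)$ with bounded parameters, no prior knowledge of $\theta$ is needed. The global minimax distance is given by the same formula with $\max_\theta\kappa_n$, and it vanishes exactly when $F$ is logistic.

Total variation has been used before to assess private sampling [\cite{rsss}]. The closest work is \cite{ac}, on models of fixed dimension. It shows that sampling from a fitted model does not converge in total variation, and it studies conditioning on an efficient estimator as a remedy. In our models the number of parameters is of the order of the square root of the number of observations, and a positive loss remains for every mechanism whenever $\kappa_n$ stays away from zero. We know of no earlier determination of this loss.

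Several ideas are borrowed. Resampling given a noisy score is the approximate co-sufficient sampling of \cite{bj}. Arc-dependent flipping probabilities appear in \cite{kks}. The link between curvature and loss of information is due to \cite{efron}. Our normal approximations use Stein's method with integration by parts, as in \cite{np}. That each input bit stays unpredictable given a private output was exploited by \cite{mmprtv}.

Section \ref{sec:prelim} introduces the criterion and the models. Section \ref{sec:alg} gives the mechanism, and Section \ref{sec:theory} states the theorems. Section \ref{sec:comp} compares the optimum with edge flipping, and Section \ref{sec:disc} discusses limitations. The proofs of the theorems are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Edge differential privacy and the loss of a release}

Let $\cE=\{(i,j):1\le i\ne j\le n\}$, and write a directed graph as $A=(a_e)_{e\in\cE}\in\{0,1\}^{\cE}$. A mechanism $Q$ is \emph{$\epsilon$-edge differentially private} ($\epsilon$-edge DP) if $Q(\cdot\mid A)\le \mathrm e^\epsilon Q(\cdot\mid A')$ whenever $A$ and $A'$ differ in one arc. This includes the transcript of any local protocol that spends a total budget $\epsilon$ on each arc. Privacy is preserved by post-processing, and budgets add under adaptive composition.

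\begin{definition}
For a family $\{P_\theta:\theta\in\Theta\}$ of laws on directed graphs, put
\[
\Delta_n(\epsilon,\Theta)=\inf_Q\ \sup_{\theta\in\Theta}\ \TV(QP_\theta,P_\theta).
\]
The infimum is over $\epsilon$-edge DP mechanisms that output a directed graph, and $QP_\theta$ is the law of the output when $A\sim P_\theta$.
\end{definition}

If $\TV(QP_\theta,P_\theta)\le\delta$, then every procedure with loss in $[0,1]$ can be run unchanged on the synthetic network, and its risk changes by at most $\delta$. By post-processing, $\Delta_n$ is also the smallest deficiency, in the sense of \cite{lecam}, of a private release of any form with respect to the original network.

\subsection{Sender--receiver models}

Node $i$ has a sender parameter $\alpha_i\in\R^r$ and a receiver parameter $\beta_i\in\R^r$, with $r$ fixed. The vector $\theta\in\R^N$, $N=2nr$, has blocks $\theta_i=\alpha_i$ and $\theta_{n+j}=\beta_j$. Under $P_\theta$ the arcs are independent, and $e=(i,j)$ has log-odds $\eta_e(\alpha_i,\beta_j)$. The functions $\eta_e$ are known. They may depend on $e$ and $n$, for example through covariates. Let $p_e$ be the arc probability, $v_e=p_e(1-p_e)$, and
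\[
I_i=\sum_{j\ne i}v_{ij}\nabla_\alpha\eta_{ij}\nabla_\alpha\eta_{ij}^\top,\qquad
J_j=\sum_{i\ne j}v_{ij}\nabla_\beta\eta_{ij}\nabla_\beta\eta_{ij}^\top .
\]
These are the diagonal blocks of the Fisher information matrix. For a center $\theta^0$ and a fixed $b\ge1$, put
\[
\Theta_n(\theta^0)=\{\theta:\|\theta-\theta^0\|_\infty\le n^{-1/2}(\log n)^b\}.
\]
We use the following conditions, with constants $c_0,C_0>0$ that do not depend on $n$.
\begin{itemize}
\item[(A1)] The functions $\eta_e$ and their partial derivatives up to order three are continuous and bounded by $C_0$.
\item[(A2)] At $\theta^0$, all eigenvalues of all $I_i$ and $J_j$ are at least $c_0n$.
\item[(A3)] If $\|\theta-\theta^0\|_\infty\le c_0$, the Fisher information matrix at $\theta$ has no eigenvalue in $(0,c_0n)$.
\end{itemize}
Condition (A1) makes the network dense. It need only hold within a fixed distance of $\theta^0$, since $\eta_e$ can be modified elsewhere. Condition (A3) allows the zero eigenvalues caused by symmetries of the model.

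Here are two examples. In both, the parameters are bounded and $g$ is a $C^3$ function with $g'>0$.

\emph{Additive models} have $\eta_e=g(\alpha_i+\beta_j)$ and $r=1$. The $p_0$ model is $g(t)=t$. The Fisher form at $(x,y)$ is comparable to $\sum_{i\ne j}(x_i+y_j)^2$, which vanishes at $(\mathbf 1,-\mathbf 1)$. On the orthogonal complement, $\sum x_i=\sum y_j$, so the sum is at least $(n-2)(\|x\|^2+\|y\|^2)$. Thus (A1)--(A3) hold.

\emph{Low-rank models} have $\eta_e=g(\alpha_i^\top\beta_j)$ and include directed random dot product graphs. View $\alpha,\beta,x,y$ as $n\times r$ matrices, and assume $\alpha^\top\alpha,\beta^\top\beta\succeq cnI$. The Fisher form is comparable to the sum of squared off-diagonal entries of $x\beta^\top+\alpha y^\top$. It vanishes on the pairs $(\alpha L,-\beta L^\top)$. On their orthogonal complement $\alpha^\top x=y^\top\beta$, so the cross term in $\|x\beta^\top+\alpha y^\top\|_F^2$ is nonnegative. The diagonal contributes only $O(\|x\|_F^2+\|y\|_F^2)$, so (A1)--(A3) hold again.

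\subsection{Normalized coordinates}

With $I_i,J_j$ evaluated at $\theta^0$, define $\gamma\in\R^N$ by
\[
\alpha_i=\alpha_i^0+(I_i/n)^{-1/2}\gamma_i,\qquad \beta_j=\beta_j^0+(J_j/n)^{-1/2}\gamma_{n+j}.
\]
From now on $\eta_e$ is a function of $\gamma$, and a superscript $0$ means evaluation at $\gamma=0$. Let
\[
U_e(\gamma)=\nabla\eta_e(\gamma),\qquad U_e=U_e(0),\qquad
\Gamma(\gamma)=\frac1n\sum_e v_e(\gamma)U_e(\gamma)U_e(\gamma)^\top .
\]
The diagonal blocks of $\Gamma(0)$ are identity matrices, and its other entries are $O(1/n)$. For $e=(i,j)$, let $h_e$ be the $(i,n+j)$ block of $\nabla^2\eta_e(0)$, and let $V_e\in\R^{2nr^2}$ list the diagonal blocks of $\nabla^2\eta_e(0)$. Put
\[
\omega_e=\frac1{1+(\mathrm e^\epsilon-1)\min(p_e^0,1-p_e^0)},\qquad\text{so that}\qquad
\kappa_n^2(\epsilon,\theta^0)=\frac1{n^2}\sum_e v_e^0\omega_e^2\|h_e\|_F^2 .
\]
For an array $y=(y_e)$, let $M[y]$ be the symmetric $N\times N$ matrix whose $(i,n+j)$ block is $-n^{-1/2}\omega_ey_eh_e$ for each $e=(i,j)$. All blocks other than these and their transposes are zero. The spectrum of $M[y]$ is symmetric about zero. We write $M=M_+-M_-$ for the decomposition into positive and negative parts.

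\section{Algorithm to release the network}\label{sec:alg}

\subsection{Edge flipping conditional on noisy scores}

By \emph{noise of scale $\sigma$} we mean independent coordinates with density proportional to $\exp\{-\psi(x)\}$, where $\psi'(x)$ is $x/\sigma^2$ clipped to $[-1/\log n,1/\log n]$. This law is nearly Gaussian for the scales we use, but its exponential tails give pure privacy. Put $\sigma_1=n^{1/8}$ and $\sigma_2=n^{0.49}$. A superscript $\dagger$ denotes the Moore--Penrose inverse.

\begin{algorithm}\label{alg:1}
Fix an integer $T\ge2$. Assign the arcs independently and uniformly to batches $\cB_1,\dots,\cB_T$. Let $Z_t$ be $\sum_{e\in\cB_t}a_eU_e$ plus noise of scale $\sigma_2$. Then do the following independently for each $t$.
\begin{enumerate}
\item Compute a pilot estimate from the other batches,
\[
\hat\gamma=\Big(\sum_{e\notin\cB_t}v_e^0U_eU_e^\top\Big)^{\dagger}\sum_{s\ne t}\Big(Z_s-\sum_{e\in\cB_s}p_e^0U_e\Big).
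\]
Replace it by $0$ if $\|\hat\gamma\|_\infty>n^{-1/3}$. Let $\hat P$ be the model at $\hat\gamma$.
\item Put $X_e=(U_e(\hat\gamma),V_e,U_e)$ and $X(A)=\sum_{e\in\cB_t}a_eX_e$. Let $Z$ be $X(A)$ plus noise of scales $\sigma_1,\sigma_2,\sigma_2$ in the three parts. The first two parts use fresh noise, and the third part is $Z_t$. Let $\varphi$ be the joint noise density.
\item Choose a secret set $E\subset\cB_t$ containing each $e$ independently with probability $\omega_e$. Keep the arcs of $\cB_t\setminus E$. Redraw the arcs of $E$ from the law proportional to $\hat P(\tilde A_E)\,\varphi(Z-X(\tilde A))$.
\end{enumerate}
Output the resulting graph $\tilde A$.
\end{algorithm}

Without the factor $\varphi$, Step 3 would be edge flipping with arc-dependent probabilities. When $p_e^0=1/2$, the flipping probability is asymptotically the usual $1/(1+\mathrm e^\epsilon)$. The factor $\varphi$ makes the flips nearly preserve the score of every node.

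\begin{lemma}\label{lem:privacy}
Under (A1) and (A2), Algorithm \ref{alg:1} is $\{\epsilon+O(1/\log n)\}$-edge DP on all input graphs.
\end{lemma}

\begin{proof}
Since $\|X_e\|_1=O(1)$, changing one arc changes each log noise density by $O(1/\log n)$. Hence $(Z_1,\dots,Z_T)$ costs $O(1/\log n)$. Condition on it and on the batches. The probability of the output $\tilde A$ on $\cB_t$ is
\[
\sum_{E\subset\cB_t}\Psi(E,A,\tilde A)\prod_{e\in\cB_t\setminus E}(1-\omega_e)1\{a_e=\tilde a_e\}\prod_{e\in E}\omega_e\hat P(\tilde a_e).
\]
Here $\Psi$ is the mean, over the fresh noise in $Z$, of $\varphi(Z-X(\tilde A))/\hat\E\varphi(Z-X(A^*))$. The expectation $\hat\E$ is over a graph $A^*$ that equals $\tilde A$ off $E$ and has law $\hat P$ on $E$.

Changing $a_e$, or the membership of $e$ in $E$, changes $\log\Psi$ by $O(1/\log n)$. Up to a factor $\exp\{O(1/\log n)\}$, the sum is therefore $(1-\omega_e)1\{a_e=\tilde a_e\}+\omega_e\hat P(\tilde a_e)$ times a quantity that does not involve $a_e$. The ratio of the two possible values is
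\[
1+\frac{1-\omega_e}{\omega_e\hat P(\tilde a_e)}\le \mathrm e^\epsilon+O(n^{-1/3}).\qedhere
\]
\end{proof}

\subsection{Spectral noise}

For $\zeta\in\R^N$ and $a\le r$, let $\zeta_{(a)}$ be the diagonal matrix that multiplies block $k$ by the $a$-th coordinate of $\zeta_k$. Since $U_e$ is supported on the two endpoints of $e$,
\begin{equation}\label{eq:W}
M\big[(n^{-1/2}v_e^0U_e^\top\zeta)_e\big]=\sum_{a=1}^r\big(\zeta_{(a)}W_a+W_a^\top\zeta_{(a)}\big).
\end{equation}
Here $W_a$ has $(i,n+j)$ block $-n^{-1}\omega_ev_e^0(U_e)_{i,a}h_e$ and $(n+j,i)$ block $-n^{-1}\omega_ev_e^0(U_e)_{n+j,a}h_e^\top$. Let $\Pi$ project onto the orthogonal complement of the top $\lceil n^{0.9}\rceil$ right singular vectors of all the $W_a$. As $\|W_a\|_F=O(1)$,
\begin{equation}\label{eq:Pi}
\operatorname{rank}(I-\Pi)=O(n^{0.9}),\qquad \|W_a\Pi\|_{\rm op}=O(n^{-0.45}).
\end{equation}

\begin{algorithm}\label{alg:2}
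Fix $\rho\in(0,1)$, an integer $m$, and a nonnegative $q\in C_c^\infty(\R)$. Put $\tau=1/m$. Start from the output of Algorithm \ref{alg:1}, and for $k=1,\dots,m$ update the current graph $A$ as follows.
\begin{enumerate}
\item Choose $S_k\subset\cE$ containing each arc independently with probability $\rho$. Put $M_k=\Pi M[1_{S_k^c}(A-p^0)]\Pi$.
\item Put $\zeta=\tau^{1/2}n^{-1/4}q(M_k)^{1/2}\varsigma$, where $\varsigma$ has independent uniform $\pm1$ entries. Put $s_e=v_e^0U_e^\top\zeta/(\rho\sqrt n)$.
\item Independently for each $e\in S_k$, with probability $n^{-0.7}$ replace $a_e$ by a Bernoulli variable with mean $p_e^0+n^{0.7}s_e$, clipped to $[0,1]$.
\end{enumerate}
\end{algorithm}

We will take $q(x)$ close to $x_-=\max(-x,0)$. Algorithm \ref{alg:2} is post-processing and costs no privacy.

\section{Theoretical properties of the release}\label{sec:theory}

Throughout, $\epsilon>0$ is fixed and $n\to\infty$. The model and the center may vary arbitrarily with $n$, subject to the stated conditions.

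\begin{theorem}[Lower bound]\label{thm:lower}
Under (A1) and (A2),
\[
\Delta_n\big(\epsilon,\Theta_n(\theta^0)\big)\ge 2\Phi\big(\kappa_n(\epsilon,\theta^0)/\sqrt8\big)-1-o(1).
\]
\end{theorem}

\begin{theorem}[Exact local limit]\label{thm:upper}
Assume (A1)--(A3), and let $\delta>0$. There are $T,q,\rho,m$, depending only on $\delta,\epsilon,r,c_0,C_0$, such that the composition $Q$ of Algorithms \ref{alg:1} and \ref{alg:2} satisfies
\[
\sup_{\theta\in\Theta_n(\theta^0)}\TV(QP_\theta,P_\theta)\le 2\Phi\big(\kappa_n(\epsilon,\theta^0)/\sqrt8\big)-1+\delta+o(1).
\]
Consequently,
\[
\Delta_n\big(\epsilon,\Theta_n(\theta^0)\big)=2\Phi\big(\kappa_n(\epsilon,\theta^0)/\sqrt8\big)-1+o(1).
\]
\end{theorem}

The mechanism in Theorem \ref{thm:upper} uses the center $\theta^0$. In additive models, a moment estimator like that of \cite{syj}, computed with a vanishing budget, can supply it.

\begin{theorem}[Exact global limit]\label{thm:global}
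Let $p_{ij}=F(\alpha_i+\beta_j)$ and $\Theta_n=[b_1,b_2]^{2n}$, with $b_1<b_2$ fixed. Suppose that on a neighborhood of $[2b_1,2b_2]$ the function $F$ is $C^3$, with $0<F<1$ and $F'>0$. Then
\[
\Delta_n(\epsilon,\Theta_n)=2\Phi\Big(\max_{\theta\in\Theta_n}\kappa_n(\epsilon,\theta)/\sqrt8\Big)-1+o(1).
\]
In particular, $\Delta_n(\epsilon,\Theta_n)\to0$ if $\log\{F/(1-F)\}$ is affine on $[2b_1,2b_2]$, which is the $p_0$ model. Otherwise it is asymptotically bounded away from both $0$ and $1$.
\end{theorem}

\begin{remark}
The constant has the following informal explanation. Let $w$ be the vector of standardized node scores and $M=M[A-p]$. The mixed derivative in \eqref{eq:kappa} makes the posterior correlation of $\alpha_i$ and $\beta_j$ depend on the single arc $a_{ij}$, and privacy forces part of this dependence to be lost. After Algorithm \ref{alg:1}, the log-likelihood ratio of the synthetic law to the true law is a centered version of $w^\top Mw/(2\sqrt n)$. So the synthetic scores vary too much along the positive eigenvectors of $M$ and too little along the negative ones. Adding noise repairs the deficit, while the excess cannot be removed. The spectrum is symmetric, so the variance of the log-likelihood ratio falls from $\kappa_n^2$ to $\kappa_n^2/2$.
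\end{remark}

\section{Comparison to edge flipping}\label{sec:comp}

The mechanism of \cite{syj} flips each arc independently with probability $1/(1+\mathrm e^\epsilon)$.

\begin{proposition}\label{prop:flip}
Assume (A1) and (A2). If $Q$ is this mechanism followed by any post-processing, then $\sup_{\theta\in\Theta_n(\theta^0)}\TV(QP_\theta,P_\theta)\to1$.
\end{proposition}

In the dense $p_0$ model, edge flipping thus has the largest possible loss, while the optimal loss tends to zero. With a trusted curator, releasing a whole network costs no efficiency in that model. In curved models some loss is unavoidable, and flipping is a component of the mechanism that minimizes it.

As an illustration, take an additive model in which all arcs have the same probability $p$ at the center. Then $\kappa_n\to\omega|g''|/\{g'^2\sqrt{p(1-p)}\}$. For the rank-one model $p_{ij}=\exp(\alpha_i+\beta_j)$ at $p=1/2$, this limit is $2/(1+\mathrm e^\epsilon)$. Table \ref{tab} evaluates the limiting distances. Its second row comes from Proposition \ref{prop:stage1} in the Appendix.

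\begin{table}[h]\centering
\caption{Limiting local distance in the rank-one model at $p=1/2$}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & $\epsilon\downarrow0$ & $\epsilon=1$ & $\epsilon=2$ & $\epsilon=3$\\
\midrule
Edge flipping, any post-processing & 1&1&1&1\\
Algorithm \ref{alg:1} alone ($T\to\infty$) & 0.383&0.212&0.095&0.038\\
Optimum over all mechanisms & 0.276&0.151&0.067&0.027\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

For regular dense sender--receiver models, the local cost of a private synthetic network that serves every downstream task is determined by the single number \eqref{eq:kappa}. The criterion is demanding. A positive value means that some decision problem is affected, and it does not imply a loss in estimating any one node parameter.

Our lower bound covers local protocols, but our upper bound uses a trusted curator. We do not know whether a local protocol can attain it when both endpoints observe each arc. We also make no claim about the running time of Step 3 of Algorithm \ref{alg:1}, and the exponents in the algorithms were chosen for the proofs. Sparse networks, dependent arcs and $(\epsilon,\delta)$-privacy are not treated.

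\appendix
\section{Appendix: Proofs}

\subsection{Conventions and standard tools}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_*$ for the nuclear norm. Constants $c,C$ do not depend on $n$. The notation $\tO(u_n)$ means a bound $u_n(\log n)^C$ that holds with probability tending to one, simultaneously over all node and arc indices. Since $\kappa_n$ is bounded, we may pass to subsequences and assume $\kappa_n(\epsilon,\theta^0)\to\kappa$. We use four standard facts.

\begin{itemize}
\item[(T1)] Let $D_e$ be matrices with bounded entries, supported on the blocks indexed by the endpoints $i,n+j$ of $e$. Then $\|\sum y_eD_e\|\le Cn\|y\|_\infty$. If the $y_e$ are independent, centered, bounded by $1$ and have variance at most $s$, then $\|\sum y_eD_e\|=\tO(1+\sqrt{ns})$. Moreover $\|M[y]\|\le C_1$ with probability tending to one, for a constant $C_1=C_1(r,c_0,C_0)$. These follow from the matrix Bernstein inequality and the norm bound for matrices with independent entries [\cite{ver}].
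\item[(T2)] Two product Bernoulli laws, with means bounded away from $0$ and $1$, are within $o(1)$ in total variation if their mean vectors are within $o(1)$ in Euclidean norm.
\item[(T3)] For symmetric matrices, $\|f(X)-f(X')\|_F\le\operatorname{Lip}(f)\|X-X'\|_F$. If $f\in C_c^\infty$, then $X\mapsto f(X)$ is also Lipschitz in the operator and nuclear norms, and $\|f(X+D)-f(X)-\mathrm df_X[D]\|\le C\|D\|^2$. The latter bounds follow from Fourier inversion and Duhamel's formula.
\item[(T4)] Suppose that probability densities $\ell_n$ with respect to $P_n$ satisfy $\ell_n=\exp(G_n-\sigma^2/2)+o_P(1)$, where $G_n\Rightarrow N(0,\sigma^2)$. Then the $\ell_n$ are uniformly integrable, the two laws are mutually contiguous, and their total variation distance tends to $2\Phi(\sigma/2)-1$ [\cite{vdv}, Chapter 6]. By uniform integrability, the expansion also holds for the conditional expectation of $\ell_n$ given any $\sigma$-field for which $G_n$ is measurable.
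\end{itemize}

\subsection{Proof of Theorem \ref{thm:lower}}

Assume $\kappa>0$. Give $\vartheta=\sqrt n\,\gamma$ the prior $N(0,\sqrt{\log n}\,I)$, so that $\theta\in\Theta_n(\theta^0)$ with probability tending to one. Draw $A\sim P_\theta$ and $\tilde A\sim Q(\cdot\mid A)$. We construct a test that distinguishes $(\vartheta,A)$ from $(\vartheta,\tilde A)$.

Let $w$ and $H$ be the gradient and Hessian, in $\vartheta$, of the log joint density of $(\vartheta,A)$. Then $\|H\|\le C$ and
\[
H=K-\Gamma(\gamma)-(\log n)^{-1/2}I,\qquad K(\vartheta,A)=\frac1n\sum_e\{a_e-p_e(\gamma)\}\nabla^2\eta_e(\gamma).
\]
Define
\[
B=n^{-1/2}M[A-p^0]_+,\qquad \cT=w^\top Bw+\tr(BH).
\]
A tilde means that $A$ is replaced by $\tilde A$. A superscript ${\rm d}$ denotes the part of a matrix formed by its $2n$ diagonal blocks.

\paragraph{Step 1: typical graphs.}
Let $\bar B=\E_{\theta^0}B^{\rm d}$, so that $\|\bar B\|_F\le C$. With suitable deterministic $o(\cdot)$ terms, the following hold with probability tending to one.
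\begin{itemize}
\item[(G1)] $\|B\|\le n^{-0.49}$ and $\|K(0,A)\|\le n^{-0.49}$.
\item[(G2)] $\|B\|_F^2=\kappa^2+o(1)$ and $\|B^{\rm d}-\bar B\|_F=o(1)$.
\item[(G3)] $\sum_e b_e(a_e-p_e^0)=o(n^2)$ for the finitely many bounded deterministic arrays $(b_e)$ used in Step 5.
\item[(G4)] $\|K^{\rm d}\|_F\le C$ and $|\tr(\bar BK)|\le n^{-1/4}$.
\end{itemize}
Property (G1) follows from (T1). Properties (G3) and (G4) follow from Chebyshev's inequality given $\vartheta$; in particular, $\tr(\bar BK)$ is centered with variance $O(1/n)$. The first half of (G2) follows in the same way, since $\|B\|_F^2=\|M[A-p^0]\|_F^2/(2n)$.

For the second half of (G2), couple $A$ with a sample from $P_{\theta^0}$ so that they differ in $o_P(n^2)$ arcs. By (T3) it suffices to work under $P_{\theta^0}$. Approximate $x_+$ uniformly on $[-C_1,C_1]$ by polynomials. It is then enough that each entry of a diagonal block of $M[A-p^0]^k$ has variance $O(1/n)$. This variance is a sum of terms of size $O(n^{-k})$. The terms are indexed by pairs of closed walks of length $k$ from a fixed vertex of the bipartite sender--receiver graph, which share an edge and together use every edge at least twice. If their union has a cycle, it has at most $k$ edges and so at most $k-1$ other vertices. If it is a tree, the shared edge is used at least four times, and the same vertex bound holds. This proves (G2).

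Let $\mathcal A$ be the event that both $A$ and $\tilde A$ satisfy (G1)--(G3). It does not involve $\vartheta$. In Steps 3--5 we work on $\mathcal A$, and expectations include its indicator.

\paragraph{Step 2: integration by parts.}
Given $(A,\tilde A)$, the log density of $\vartheta$ has gradient $w$. For a vector field $\xi(\vartheta)$, which may depend on $(A,\tilde A)$, put $\cD(\xi)=w^\top\xi+\operatorname{div}\xi$. Integration by parts gives, conditionally on $(A,\tilde A)$,
\begin{equation}\label{eq:ibp}
\E[\cD(\xi)\phi]=-\E[\xi^\top\nabla\phi],\qquad \E\,ww^\top=-\E H\preceq CI.
\end{equation}
Taking $\phi=\cD(\xi)$ and integrating by parts once more gives
\begin{equation}\label{eq:iso}
\E\,\cD(\xi)^2=\E\big[-\xi^\top H\xi+\tr\{(\nabla\xi)^2\}\big]\le C\,\E\big[\|\xi\|^2+\|\nabla\xi\|_F^2\big].
\end{equation}
The fields below are $C^2$ with polynomial growth, so there are no boundary terms. Put $R=\tilde w-w$. Since $\nabla R=\tilde H-H=\tilde K-K$, we have the exact identity
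\begin{equation}\label{eq:decomp}
\tilde\cT=\cD(\tilde Bw)+\big\{2\cD(\tilde BR)+R^\top\tilde BR\big\}+\tr\{\tilde B(K-\tilde K)\}.
\end{equation}

\paragraph{Step 3: the first term is normal.}
Let $\cT_0=\cD(\tilde Bw)$. By \eqref{eq:ibp}, $\E[\cT_0\phi(\cT_0)]=\E[\chi\,\phi'(\cT_0)]$, where
\[
\chi=-2w^\top\tilde BH\tilde Bw-(\tilde Bw)^\top\nabla\tr(\tilde BH).
\]
Let $\Gamma^{\rm o}=\Gamma(0)-I$, so that $\|\Gamma^{\rm o}\|_F\le C$. By (G1) and (T1), $\|H+I+\Gamma^{\rm o}\|$ is bounded and tends to zero in probability. By \eqref{eq:ibp} and \eqref{eq:iso},
\[
\E\|\Gamma^{\rm o}\tilde Bw\|^2\le Cn^{-0.98},\qquad \E\,\cD(\tilde B^2w)^2\le C\,\E\|\tilde B^2\|_F^2\to0 .
\]
Hence $\|\tilde Bw\|^2=\cD(\tilde B^2w)-\tr(\tilde B^2H)$ differs from $\kappa^2$ by $o(1)$ in $L^2$.

Each partial derivative of $H$ has entries of total absolute value $O(n^{-1/2})$, because $O(n)$ arcs contribute $O(n^{-3/2})$ each. Thus $\|\nabla\tr(\tilde BH)\|\le C\|\tilde B\|$. It follows that $\E|\chi-2\kappa^2|\to0$. Stein's characterization of the normal law gives
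\begin{equation}\label{eq:T0}
\P(\mathcal A,\ \cT_0\le x)=\P(\mathcal A)\,\Phi\big(x/(\sqrt2\kappa)\big)+o(1).
\end{equation}
Privacy has not been used. Taking $\tilde A=A$ therefore shows that $\cT\Rightarrow N(0,2\kappa^2)$.

\paragraph{Step 4: the second term is asymptotically nonnegative.}
We have $\nabla R=n^{-1}\sum(\tilde a_e-a_e)\nabla^2\eta_e(\gamma)$. By (G1) and (T1), $\|\nabla R\|\le2n^{-0.49}+C\|\gamma\|_\infty$. Let $R_0$ be the value of $R$ at $\vartheta=0$. For large $n$,
\begin{equation}\label{eq:R}
\E\|R-R_0\|^2+\E\|\nabla R\|_F^2\le n^{0.04}.
\end{equation}
Put $d^2=R_0^\top\tilde BR_0$, which is a function of $(A,\tilde A)$. Since $\tilde B\succeq0$, we have $R^\top\tilde BR\ge d^2/2-o_P(1)$ and $\|\tilde BR_0\|^2\le n^{-0.49}d^2$. By \eqref{eq:iso}, $\E[\cD(\tilde BR)^2/(1+d^2)]\to0$. The braces in \eqref{eq:decomp} are thus at least $d^2/2-o_P(1)(1+d)\ge-o_P(1)$.

\paragraph{Step 5: privacy makes the third term large.}
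The diagonal blocks contribute $\tr\{\tilde B^{\rm d}(K-\tilde K)^{\rm d}\}$. By (G2), this is $o(1)$ when $(\vartheta,A)$ and $(\vartheta,\tilde A)$ both satisfy (G4).

The other nonzero blocks of $K-\tilde K$ are sender--receiver blocks. In these positions $M_+=(M+|M|)/2$ equals $M/2$, because $M^2$, and hence $|M|$, does not connect senders to receivers. With $c_e=\omega_e\|h_e\|_F^2$, these blocks contribute
\begin{equation}\label{eq:shift}
\frac1{n^2}\sum_e c_e(\tilde a_e-p_e^0)(\tilde a_e-a_e)+o_P(1).
\end{equation}

By Bayes' rule and privacy, the odds of $a_e=1$ given $\vartheta$, $\tilde A$ and all other arcs of $A$ are within a factor $\mathrm e^{\pm\epsilon}$ of $p_e/(1-p_e)$. Consider the arcs with $p_e^0\le1/2$. For them the conditional probability of $a_e=0$ is at least $(1-p_e^0)\omega_e-C\|\gamma\|_\infty$, and
\[
(\tilde a_e-p_e^0)(\tilde a_e-a_e)=\tilde a_e(1-a_e)-p_e^0(\tilde a_e-a_e).
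\]
Condition on $(\vartheta,\tilde A)$ and reveal these arcs one at a time. Azuma's inequality and then (G3) give
\[
\sum c_e\tilde a_e(1-a_e)\ge\sum c_e\tilde a_e(1-p_e^0)\omega_e-o_P(n^2)=\sum c_ev_e^0\omega_e-o_P(n^2).
\]
Also $\sum c_ep_e^0(\tilde a_e-a_e)=o(n^2)$ by (G3). For the arcs with $p_e^0>1/2$, exchange the roles of $0$ and $1$. Thus \eqref{eq:shift} is at least $\kappa^2-o_P(1)$.

\paragraph{Conclusion.}
Accept a pair if it satisfies (G1)--(G4) and its statistic $\cT$ is at most $\kappa^2/2$. The pair $(\vartheta,A)$ is accepted with probability $\Phi(\kappa/\sqrt8)+o(1)$. If $(\vartheta,\tilde A)$ is accepted, then, outside an event of vanishing probability, $\mathcal A$ holds and $\cT_0\le-\kappa^2/2+o(1)$. By \eqref{eq:T0}, this has probability at most $\Phi(-\kappa/\sqrt8)+o(1)$. The difference of the two probabilities is a lower bound for the prior mean of $\TV(QP_\theta,P_\theta)$. \qed

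\subsection{Analysis of Algorithm \ref{alg:1}}

In this and the next subsection, fix an arbitrary sequence $\theta\in\Theta_n(\theta^0)$. Let $p_e,v_e$ be evaluated at $\theta$, and put $Y_e=a_e-p_e$. Let $P$ be the joint law of $A\sim P_\theta$ and the independent random sets $\cB_t,S_k$. Densities of outputs are taken jointly with these sets. For a random set $S$ with inclusion probability $\pi_S$, put
\[
w_S=\frac1{\pi_S\sqrt n}\sum_{e\in S}Y_eU_e,\qquad\text{so that }\|w_S\|_\infty=\tO(1).
\]

\begin{proposition}\label{prop:stage1}
Let $\Sigma_{00}=\{T\kappa/(T-1)\}^2$ and
\begin{equation}\label{eq:G0}
G_0=\frac1{2\sqrt n}\sum_{t=1}^Tw_{\cB_t^c}^\top M[1_{\cB_t}Y]\,w_{\cB_t^c}.
\end{equation}
Under (A1)--(A3), $G_0\Rightarrow N(0,\Sigma_{00})$ under $P$. The output of Algorithm \ref{alg:1} has density $\exp(G_0-\Sigma_{00}/2)+o_P(1)$ with respect to $P$.
\end{proposition}

We need three lemmas.

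\begin{lemma}\label{lem:inv}
Let $\Gamma\succeq0$ be an $N\times N$ matrix with diagonal blocks between $cI$ and $CI$, other entries $O(1/n)$, and no eigenvalue in $(0,c)$. Then $\Gamma^\dagger$ and the projection onto $\ker\Gamma$ have bounded norms on $\ell_1$, $\ell_2$ and $\ell_\infty$.
\end{lemma}

\begin{proof}
The $\ell_2$ bounds are clear. Separating the diagonal blocks gives
\[
\|y\|_\infty\le C\|\Gamma y\|_\infty+Cn^{-1/2}\|y\|.
\]
Apply this first to the projection of a vector $u$ onto $\ker\Gamma$, and then to $\Gamma^\dagger u$. This gives the $\ell_\infty$ bounds, and symmetry gives the $\ell_1$ bounds.
\end{proof}

Let $\Gamma_\cF$ be the part of the sum defining $\Gamma$ that comes from $\cF\subset\cE$. Call $\cF$ \emph{rich} if $\Gamma_\cF(0)\succeq c\,\Gamma(0)-o(1)I$ for some constant $c>0$. By (T1), a random set with independent inclusions of probability bounded below is rich with probability tending to one. By (T1) again, a rich set with one arc removed can be split into any fixed number of rich sets.

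If $\cF$ is rich and $\|\gamma\|_\infty\le n^{-1/3}$, then $\Gamma_\cF(\gamma)\succeq c\,\Gamma(\gamma)-o(1)I$, and $\Gamma_\cF(\gamma)$ vanishes on $\ker\Gamma(\gamma)$. By (A3), the two matrices have the same kernel, and Lemma \ref{lem:inv} applies to $\Gamma_\cF(\gamma)$.

For batch $t$, define
\[
x=\frac{T}{(T-1)n}\sum_{s\ne t}\Big(Z_s-\sum_{e\in\cB_s}p_eU_e\Big).
\]
Given the batches, $x$ is a function of $(Z_s)_{s\neq t}$. Hoeffding's inequality and the tails of the noise give
\begin{equation}\label{eq:x}
\|x-n^{-1/2}w_{\cB_t^c}\|_\infty=\tO(n^{-0.51}),\qquad u^\top x=\tO(1).
\end{equation}
The second bound holds simultaneously for polynomially many vectors $u$ with bounded entries, which may depend on the batches and on $E$.

\begin{lemma}[Pilot]\label{lem:pilot}
With probability tending to one, there is $\gamma'$ with $\eta_e(\gamma')=\eta_e(\gamma)$ for all $e$ and $\|\hat\gamma-\gamma'-x\|_\infty=\tO(1/n)$.
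\end{lemma}

\begin{proof}
All errors here are in $\ell_\infty$. Let $\Gamma_*=\Gamma_{\cB_t^c}(0)$. Its diagonal blocks are $(1-1/T)I+\tO(n^{-1/2})$, so \eqref{eq:x} gives $\Gamma_*x=(1-1/T)x+\tO(1/n)$. Taylor expansion of $p_e-p_e^0$ gives
\[
\frac1n\sum_{s\ne t}\Big(Z_s-\sum_{e\in\cB_s}p_e^0U_e\Big)=\Gamma_*(\gamma+x)+\tO(1/n).
\]
By Lemma \ref{lem:inv}, $\hat\gamma=\gamma+x+u+\tO(1/n)$, where $u\in\ker\Gamma(0)$ and $u=\tO(n^{-1/2})$. In particular the truncation in Step 1 is inactive.

Let $\mathsf P_\gamma$ project onto $\ker\Gamma(\gamma)$. It is continuous in $\gamma$ by (A3). Solve $\dot\gamma_s=\mathsf P_{\gamma_s}u$ on $[0,1]$ with $\gamma_0=\gamma$. By Lemma \ref{lem:inv}, the path stays within $\tO(n^{-1/2})$ of zero. Every $\eta_e$ is constant along it, since $U_e(\gamma_s)^\top\dot\gamma_s=0$. Moreover,
\[
u-\dot\gamma_s=\Gamma(\gamma_s)^\dagger\{\Gamma(\gamma_s)-\Gamma(0)\}u=\tO(1/n).
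\]
Take $\gamma'$ to be the endpoint of the path.
\end{proof}

The next lemma shows that the law of $Z$ is much smoother than its noise. Fix $\hat\gamma$. Let $\mathcal U$ be the space of three-part vectors whose first part lies in the range of $\Gamma(\hat\gamma)$. It contains every $X_e$.

\begin{lemma}[Smoothness]\label{lem:smooth}
Let $\cF$ be rich, and let $a_e$, $e\in\cF$, be independent Bernoulli variables with means $\pi_e$ bounded away from $0$ and $1$. Let $f$ be the density of $\sum_{e\in\cF}a_eX_e$ plus independent Gaussian noise, with standard deviations a fixed multiple of $\sigma_1,\sigma_2,\sigma_2$ in the three parts. For $k\le3$ and $u_1,\dots,u_k\in\mathcal U$,
\[
\|\partial_{u_1}\cdots\partial_{u_k}f\|_{L^1}\le C\prod_{l=1}^k\big(n^{-0.48}\|u_l\|\big).
\]
\end{lemma}

\begin{proof}
Let $f_e$ be the density with arc $e$ omitted, and let $\mathsf d_e\phi=\phi(\cdot-X_e)-\phi$. Then $f=f_e+\pi_e\mathsf d_ef_e$, so
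\[
\|\mathsf d_ef_e+\partial_{X_e}f\|_{L^1}\le C\|\partial^2_{X_e}f_e\|_{L^1}.
\]
For any coefficients $c_e$, the function $\sum c_e\mathsf d_ef_e$ equals $f$ times the conditional mean, given the noisy sum, of $\sum c_e(a_e-\pi_e)/\{\pi_e(1-\pi_e)\}$. Its $L^1$ norm is therefore at most $C\|c\|$.

Let $u\in\mathcal U$ have first part $u'$, and take $c_e=n^{-1}v_e(\hat\gamma)U_e(\hat\gamma)^\top\Gamma_\cF(\hat\gamma)^\dagger u'$. By Lemma \ref{lem:inv}, $\|c\|\le Cn^{-1/2}\|u\|$ and $\|c\|_1\le C\|u\|_1$. The vector $u-\sum c_eX_e$ has zero first part and norm at most $C\|u\|$. Differentiating the Gaussian factor along it costs at most $C\|u\|/\sigma_2$. Hence
\begin{equation}\label{eq:boot}
\|\partial_uf\|_{L^1}\le Cn^{-0.49}\|u\|+C\|u\|_1\max_{e\in\cF}\|\partial^2_{X_e}f_e\|_{L^1}.
\end{equation}

Suppose that $\max_{e\in\cE}\|\partial_{X_e}f\|_{L^1}=O(n^{-a})$ for all densities of the type in the lemma. The noise alone gives this with $a=1/8$. Split $\cF\setminus\{e\}$ and the Gaussian noise into two parts. This writes $f_e$ as a convolution of two such densities, and putting one derivative on each gives $\|\partial^2_{X_e}f_e\|_{L^1}=O(n^{-2a})$. Since $\|X_e\|_1=O(1)$, inequality \eqref{eq:boot} improves $a$ to $\min(2a,0.49)$.

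Two iterations give $a=0.49$. Now \eqref{eq:boot} and $\|u\|_1\le C\sqrt n\|u\|$ prove the case $k=1$. For $k=2,3$, split into $k$ convolution factors.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stage1}]
\emph{One batch.} Condition on the batches, $(Z_s)_{s\ne t}$, the set $E$ and the kept arcs. We may assume that $E$ is rich and that \eqref{eq:x} and Lemma \ref{lem:pilot} hold. Taylor expansion of $\eta_e(\gamma')$ around $\hat\gamma$ gives, for $e=(i,j)$,
\[
\eta_e(\gamma)=\eta_e(\hat\gamma)+X_e^\top\lambda+x_i^\top h_ex_{n+j}+\tO(n^{-3/2}),\qquad\lambda=(\lambda',\lambda'',0).
\]
Here $\lambda'$ is the projection of $\gamma'-\hat\gamma$ onto the range of $\Gamma(\hat\gamma)$, and $\lambda''$ lists the matrices $(\gamma'-\hat\gamma)_k(\gamma'-\hat\gamma)_k^\top/2$. Thus $\|\lambda'\|_\infty=\tO(n^{-1/2})$ and $\|\lambda''\|_\infty=\tO(1/n)$. The product law $P^\flat$ with log-odds $\eta_e(\hat\gamma)+X_e^\top\lambda$ does not depend on $E$. Its means are
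\[
p_e-g_e+\tO(n^{-3/2}),\qquad g_e=v_e\,x_i^\top h_ex_{n+j}=\tO(1/n).
\]
By (T2), the $\tO(n^{-3/2})$ terms can be ignored in total variation.

Consider an auxiliary experiment in which the arcs in $E$ have law $P^\flat$ and the noise has density proportional to $\exp(\lambda^\top\xi)\varphi(\xi)$. The two exponential factors cancel in the conditional law of the arcs given $Z$. That conditional law is therefore exactly the law used in Step 3 of the algorithm. Hence the distance between the joint law of $(\tilde A_E,Z)$ and its auxiliary counterpart equals the distance between the two laws of $Z$. We show that the latter is $o(1)$.

The tilted noise density has the Gaussian form on a region that contains all but $O(\exp(-n^{0.1}))$ of its mass. We may therefore replace the original noise by Gaussian noise, and the tilted noise by the same Gaussian shifted by $(\sigma_1^2\lambda',\sigma_2^2\lambda'',0)$. Removing the second shift costs $C\sigma_2\|\lambda''\|=\tO(n^{-0.01})$. By Lemma \ref{lem:smooth}, removing the first costs $Cn^{-0.48}\sigma_1^2\|\lambda'\|=\tO(n^{-0.23})$.

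It remains to move the means $\pi_e$ linearly from $p_e-g_e$ to $p_e$. Along this path the density $f$ of $Z$ has derivative $\sum_{e\in E}g_e\mathsf d_ef_e$. Use the identity
\[
\mathsf d_ef_e=\mathsf d_ef-\pi_e\mathsf d_e^2f+\pi_e^2\mathsf d_e^3f_e,
\]
Taylor's formula, Lemma \ref{lem:smooth} and $\sum|g_e|=\tO(n)$. Up to $\tO(n^{-0.44})$ in $L^1$, the derivative is
\[
-\partial_uf+\tr(\Xi\nabla^2f),\qquad u=\sum_{e\in E}g_eX_e,\quad \Xi=\sum_{e\in E}g_e(\tfrac12-p_e)X_eX_e^\top .
\]
Consider an entry of $u$, or an entry of $\Xi$ whose two indices belong to the same sender or receiver $k$. Replacing $U_e(\hat\gamma)$ by $U_e$ changes it by $\tO(n^{-1/2})$. What remains is a bounded number of products of a coordinate of $x_k$ with a linear form covered by \eqref{eq:x}. So these entries are $\tO(n^{-1/2})$. The other entries of $\Xi$ are $\tO(1/n)$.

Thus $\|u\|$ and $\|\Xi\|_F$ are $\tO(1)$, and $\|\Xi\|_*=\tO(\sqrt n)$. The range of $\Xi$ lies in $\mathcal U$. Diagonalizing $\Xi$ and applying Lemma \ref{lem:smooth} bounds the last display by $\tO(n^{-0.46})$ in $L^1$. The two laws of $Z$ are therefore within $o(1)$.

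Now average over $E$ and the kept arcs. In the auxiliary experiment the arcs of $\cB_t$ become independent with means $p_e-\omega_eg_e$, and the noise in $Z_t$ is not tilted. So, given $(Z_s)_{s\ne t}$, the density $\ell_t$ of $(\tilde A_{\cB_t},Z_t)$ with respect to the law of $(A_{\cB_t},Z_t)$ satisfies
\[
\ell_t=\prod_{e\in\cB_t}\big(1-\omega_eY_e\,x_i^\top h_ex_{n+j}\big)+o_P(1).
\]

\emph{All batches.} Since the algorithm does not change $Z_t$, the function $\ell_t$ is also the conditional density given $Z_1,\dots,Z_T$. Given these variables, the batches are independent both before and after the algorithm. The joint density is therefore $\prod_t\ell_t$.

Expand the logarithm of each product to second order; the remainder is $\tO(1/n)$. By \eqref{eq:x} and the independence of $x$ and $Y_{\cB_t}$, we may replace $x$ by $n^{-1/2}w_{\cB_t^c}$ at cost $o_P(1)$. The linear terms then sum to $G_0$. The quadratic terms sum to $-\Sigma_{00}/2+o_P(1)$ by Chebyshev's inequality. Indeed, given the batches, each block of $w_{\cB_t^c}$ has covariance $TI/(T-1)+o(1)$ and bounded moments. Two summands with different senders and different receivers share at most two arcs, and are asymptotically uncorrelated.

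Finally, given the batches, $G_0$ is a sum of monomials $Y_{e}Y_{e'}Y_{e''}$ with coefficients $O(n^{-2})$. They are indexed by paths of length three in the sender--receiver graph, and the variance of the sum tends to $\Sigma_{00}$. A joint cumulant of $k$ such monomials vanishes unless the union of the paths is connected and every arc occurs at least twice. The union then has at most $3k/2+1$ vertices. So the $k$-th cumulant of $G_0$ is $O(n^{1-k/2})$, which proves asymptotic normality. By (T4), integrating out $Z_1,\dots,Z_T$ preserves the expansion of the density.
\end{proof}

\subsection{Analysis of Algorithm \ref{alg:2} and proof of Theorem \ref{thm:upper}}

Let $\cK_k^\tau$ be round $k$ of Algorithm \ref{alg:2}, now with any fixed $\tau\in(0,1]$. We first show that a round shifts certain quadratic statistics by asymptotically constant amounts.

Let $S$ be one of the sets $S_l$ or $\cB_t^c$. Let $f\in C_c^\infty$, $\bar p\in\{p,p^0\}$ and $\iota\in\{0,1\}$. Put $M_S=\Pi M[1_{S^c}(A-\bar p)]\Pi$ and
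\begin{equation}\label{eq:G}
G=\frac1{2\sqrt n}\tr\{f(M_S)\Omega\},\qquad
\Omega=w_Sw_S^\top-\frac{\iota}{\pi_S^2n}\sum_{e\in S}Y_e^2U_eU_e^\top .
\end{equation}

\begin{lemma}\label{lem:incr}
Under $P$, let $A'\sim\cK_k^\tau(\cdot\mid A)$. Put $\mu=1/\rho$ if $S=S_k$, and $\mu=1$ otherwise. Then
\[
G(A')-G(A)=\frac{\tau\mu^2}{2n}\tr\{f(M_S)q(M_k)\}+o_P(1).
\]
\end{lemma}

\begin{proof}
We have $\|\zeta\|\le Cn^{1/4}$ always, and $\|\zeta\|_\infty=\tO(n^{-1/4})$. So no clipping occurs, with probability tending to one, and
\[
a'_e-a_e=1_{S_k}(e)\{s_e-n^{-0.7}(a_e-p_e^0)\}+\nu_e .
\]
Given $A$, $\zeta$ and the sets, the $\nu_e$ are independent, centered and bounded, with variance at most $n^{-0.7}$. Primes below denote evaluation at $A'$.

\emph{The change in the matrix.} If $S=S_k$, then $M_S'=M_S$. Otherwise, write the indicator of $S^c\cap S_k$ as its constant mean plus independent centered variables. By \eqref{eq:W} and \eqref{eq:Pi}, the constant times $s$ contributes $\tO(n^{-0.7})$ to $\|M_S'-M_S\|$. The centered part replaces each $W_a$ in \eqref{eq:W} by a matrix of norm $\tO(n^{-1/2})$, by (T1), and so contributes $\tO(n^{-3/4})$. The term $n^{-0.7}(a_e-p_e^0)$ contributes $\tO(n^{-0.7})$. The remaining part is $D=\Pi M[1_{S^c}\nu]\Pi$, and $\|D\|=\tO(n^{-0.35})$ by (T1). By (T3),
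\begin{equation}\label{eq:df}
f(M_S')-f(M_S)=\mathrm df_{M_S}[D]+\tO(n^{-0.7})=\tO(n^{-0.35})
\end{equation}
in operator norm.

Now $\|\Omega\|_F\le\|\Omega\|_*=\tO(n)$. The variable $n^{-1/2}\tr(\Omega\,\mathrm df_{M_S}[D])$ is linear in $\nu$, with conditional variance at most $Cn^{-2.7}\|\Omega\|_F^2=\tO(n^{-0.7})$. The remainder in \eqref{eq:df} contributes $\tO(n^{-0.2})$. Hence
\[
n^{-1/2}\tr[\{f(M_S')-f(M_S)\}\Omega]=o_P(1).
\]

\emph{The change in $\Omega$.} Only $O_P(n^{1.3})$ arcs change. Each contributes $O(n^{-3/2})$ to $G$ through the second term of $\Omega$, so that term is negligible. For the first term,
\[
w_S'-w_S=\Lambda\zeta+d_1+d_2,\qquad \Lambda=\frac1{\pi_S\rho n}\sum_{e\in S\cap S_k}v_e^0U_eU_e^\top .
\]
Here $\|d_1\|=\tO(n^{-0.2})$. The vector $d_2$ is linear in $\nu$, with conditional covariance at most $Cn^{-0.7}I$, so $\|d_2\|=\tO(n^{0.15})$.

In the cross term $n^{-1/2}w_S^\top f(M_S')(w_S'-w_S)$, replacing $M_S'$ by $M_S$ costs $\tO(n^{-0.1})$, by \eqref{eq:df}. The $\zeta$ and $d_2$ parts are then conditionally centered, with variances $\tO(n^{-1/2})$ and $\tO(n^{-0.7})$. The $d_1$ part is $\tO(n^{-0.2})$. So the cross term is $o_P(1)$.

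The quadratic term is $\zeta^\top\Lambda f(M_S)\Lambda\zeta/(2\sqrt n)+\tO(n^{-0.1})$. This quadratic form in $\varsigma$ has conditional variance $O(1/n)$ and conditional mean $\tau\tr\{\Lambda f(M_S)\Lambda q(M_k)\}/(2n)$. Since $\|\Lambda\|\le C$ and $\|\Lambda-\mu I\|_F=\tO(1)$, the lemma follows.
\end{proof}

\paragraph{The statistics.}
For $1\le k\le m$, let $G_k$ be \eqref{eq:G} with $S=S_k$, $f=q$, $\bar p=p^0$ and $\iota=1$.

We also put $G_0$ in this form. In the $t$-th term of \eqref{eq:G0}, replace $w=w_{\cB_t^c}$ by $\Pi w$. The change is linear in $Y_{\cB_t}$, with conditional variance at most $Cn^{-2}\|w\|^2\|(I-\Pi)w\|^2=\tO(n^{-0.1})$. Choose $f_0\in C_c^\infty$ with $f_0(x)=x$ on $[-C_1,C_1]$. Up to $o_P(1)$, $G_0$ is then the sum over $t$ of \eqref{eq:G} with $S=\cB_t^c$, $f=f_0$, $\bar p=p$ and $\iota=0$. We redefine $G_0$ to be this sum. Proposition \ref{prop:stage1} still holds.

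By (T3), changing the value or the set memberships of one arc changes $n^{-1}\tr\{f(M_S)q(M_k)\}$ by $O(n^{-3/2})$. By the Efron--Stein inequality, these bounded variables have variance $O(1/n)$. Pass to a subsequence along which they converge in probability to constants. With $\mathbf G=(G_0,\dots,G_m)$, Lemma \ref{lem:incr} gives
\begin{equation}\label{eq:transl}
\mathbf G(A')-\mathbf G(A)=\tau\Sigma_{\cdot k}+o_P(1)\qquad\text{under }\cK_k^\tau .
\end{equation}
Here $\Sigma$ is symmetric, $\Sigma_{00}$ is as before, and for $k,l\ge1$,
\[
\Sigma_{0k}=\lim\frac{\tr\{\Pi M[Y]\Pi\,q(M_k)\}}{2n},\qquad
\Sigma_{lk}=\rho^{-2\cdot1\{l=k\}}\lim\frac{\tr\{q(M_l)q(M_k)\}}{2n}.
\]

\paragraph{The density after one round.}
The vector $\zeta$ does not depend on the arcs in $S_k$. Given $\zeta$, the sets and the other arcs, the new arcs in $S_k$ are therefore independent. When there is no clipping, their means are
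\[
p_e+s_e+n^{-0.7}(p_e^0-p_e)=p_e+v_ey_e+\tO(n^{-1.2}),\qquad y_e=\frac{U_e^\top\zeta}{\rho\sqrt n}.
\]
Always $|y_e|\le Cn^{-1/4}$. By (T2), $\cK_k^\tau P$ is within $o(1)$ of the probability law with density
\[
L^\tau=\E_\varsigma\prod_{e\in S_k}(1+y_eY_e).
\]
Put
\[
\Xi_k=\frac{\tau}{\rho^2n^{3/2}}\,q(M_k)^{1/2}\Big(\sum_{e\in S_k}v_eU_eU_e^\top\Big)q(M_k)^{1/2}.
\]
Then $\|\Xi_k\|\le Cn^{-1/2}$, and $\|\Xi_k\|_F^2/2\to\tau^2\Sigma_{kk}$ in probability. Take an independent copy $\varsigma'$. Using $1+z\le\exp z$, and then $\cosh z\le\exp(z^2/2)$ to replace signs by Gaussians, we get
\begin{equation}\label{eq:L2}
\E(L^\tau)^2\le\E\exp(\varsigma^\top\Xi_k\varsigma')\le\E\det(I-\Xi_k^2)^{-1/2}\longrightarrow\exp(\tau^2\Sigma_{kk}).
\end{equation}

Expand $L^\tau$ into monomials in $(Y_e)_{e\in S_k}$. These are orthogonal given the sets and the other arcs. Odd degrees vanish by symmetry. The part of degree $2j$ is proportional to $\tau^j$, and the part of degree two is exactly $\tau G_k$. Thus \eqref{eq:L2} with $\tau=1$ implies
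\begin{equation}\label{eq:lin}
\E G_k^2\le C,\qquad\E(L^\tau-1-\tau G_k)^2\le C\tau^4 .
\end{equation}

\paragraph{Joint normality.}
Let $\mathbf G^*$ be a subsequential limit in law of $\mathbf G$. By \eqref{eq:transl} and \eqref{eq:lin}, for bounded continuous $\phi$,
\[
\E\phi(\mathbf G^*+\tau\Sigma_{\cdot k})=\E[(1+\tau G_k^*)\phi(\mathbf G^*)]+O(\tau^2).
\]
Take $\phi$ to be a complex exponential and let $\tau\to0$. The characteristic function $\chi$ of $\mathbf G^*$ then satisfies $\partial_k\chi(u)=-(\Sigma u)_k\chi(u)$ for $k\ge1$. Together with $G_0^*\sim N(0,\Sigma_{00})$, this gives $\chi(u)=\exp(-u^\top\Sigma u/2)$. Hence $\mathbf G\Rightarrow N(0,\Sigma)$.

\paragraph{Composition of the rounds.}
Write $\Psi_u(z)=\exp(u^\top z-u^\top\Sigma u/2)$, and let $\mathbf e_0,\dots,\mathbf e_m$ be the standard basis. For bounded continuous $\phi$, \eqref{eq:transl} gives $\E[L^\tau\phi(\mathbf G)]\to\E[(\Psi_{\tau\mathbf e_k}\phi)(\mathbf G^*)]$. Combining this with \eqref{eq:L2},
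\[
\limsup\E\{L^\tau-\phi(\mathbf G)\}^2\le\E\{(\Psi_{\tau\mathbf e_k}-\phi)(\mathbf G^*)\}^2 .
\]
Taking $\phi$ to be truncations of $\Psi_{\tau\mathbf e_k}$ shows that $\cK_k^\tau P$ has density $\Psi_{\tau\mathbf e_k}(\mathbf G)+o_P(1)$.

Now suppose that the input to round $k$ has density $\ell=\Psi_u(\mathbf G)+o_P(1)$. When $A$ is drawn from $P$, \eqref{eq:transl} gives $\ell(A)=\Psi_u(\mathbf G(A')-\tau\Sigma_{\cdot k})+o_P(1)$. By (T4), the conditional mean of $\ell(A)$ given $A'$ and the sets has the same expansion. This conditional mean is the density of the output with respect to $\cK_k^\tau P$. By contiguity, the density of the output with respect to $P$ is
\[
\Psi_u(\mathbf G-\tau\Sigma_{\cdot k})\Psi_{\tau\mathbf e_k}(\mathbf G)+o_P(1)=\Psi_{u+\tau\mathbf e_k}(\mathbf G)+o_P(1).
\]
Proposition \ref{prop:stage1} starts the induction at $u=\mathbf e_0$. After $m$ rounds, $u=(1,1/m,\dots,1/m)$. By (T4), along our subsequence,
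\[
\limsup\TV(QP_\theta,P_\theta)\le2\Phi\big(\tfrac12\sqrt{u^\top\Sigma u}\,\big)-1 .
\]

\paragraph{Choice of the tuning constants.}
Let $\delta'\in(0,1)$ and $M=M[Y]$. Choose $q$ within $\delta'$ of $x_-$ on $[-C_1,C_1]$. By \eqref{eq:Pi} and (T1), $n^{-1/2}\|M_k-M\|_F\le C\sqrt\rho+o_P(1)$. By (T3), we can choose $\rho$ so that
\[
n^{-1/2}\|q(M_k)-M_-\|_F\le C\delta'+o_P(1).
\]
By symmetry of the spectrum, $n^{-1}\|M_-\|_F^2=-n^{-1}\tr(MM_-)\to\kappa^2$. Therefore $\Sigma_{0k}=-\kappa^2/2+O(\delta')$, $\Sigma_{lk}=\kappa^2/2+O(\delta')$ for $l\ne k$, and $\Sigma_{kk}=O(\rho^{-2})$. It follows that
\[
u^\top\Sigma u=\kappa^2-\kappa^2+\frac{\kappa^2}2+O\Big(\delta'+\frac1T+\frac1{m\rho^2}\Big),
\]
with a constant depending only on $r,c_0,C_0$. Choose $\delta'$ small and then $T$ and $m$ large. The sequence $\theta$ and the initial subsequence were arbitrary, so the first claim of Theorem \ref{thm:upper} follows.

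For the second claim, run the algorithms with a fixed $\epsilon'<\epsilon$. By Lemma \ref{lem:privacy}, the mechanism is $\epsilon$-edge DP for large $n$. Since $\kappa_n$ is continuous in $\epsilon$ uniformly in $n$, we may let $\epsilon'\uparrow\epsilon$ and $\delta\downarrow0$. Theorem \ref{thm:lower} gives the reverse inequality. \qed

\subsection{Proof of Theorem \ref{thm:global}}

Let $g=\log\{F/(1-F)\}$, extended from a neighborhood of $[2b_1,2b_2]$ to satisfy (A1). The function $\kappa_n(\epsilon,\cdot)$ is continuous in $\ell_\infty$, uniformly in $n$. Move a maximizer inward by $n^{-1/2}\log n$ and apply Theorem \ref{thm:lower} with $b=1$. This gives the lower bound.

For the upper bound, first release a flipped graph $A^\circ$ with budget $\epsilon_0=1/\log n$. Let $d(\theta)$ be the expected bi-degree sequence. The debiased bi-degree sequence $\hat d$ of $A^\circ$ satisfies $\|\hat d-d(\theta)\|_\infty\le C\sqrt n(\log n)^{3/2}$ with probability tending to one, uniformly in $\theta$. Let $\theta^0$ minimize $\|\hat d-d(\cdot)\|_\infty$ over $\Theta_n$.

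By the mean value theorem, $n^{-1}\{d(\theta^0)-d(\theta)\}=\bar\Gamma(\theta^0-\theta)$. Here $\bar\Gamma$ has quadratic form $n^{-1}\sum_{i\ne j}c_{ij}(x_i+y_j)^2$, with $c\le c_{ij}\le C$. Lemma \ref{lem:inv} applies to $\bar\Gamma$, whose kernel is spanned by $(\mathbf 1,-\mathbf 1)$. After a shift along this vector, which does not change $P_\theta$, the parameter $\theta$ lies in $\Theta_n(\theta^0)$ with $b=2$, with probability tending to one.

Given $A^\circ$, the arcs of $A$ are independent with log-odds $g(\alpha_i+\beta_j)+\epsilon_0(2a^\circ_{ij}-1)$. This model satisfies (A1)--(A3) with constants that do not depend on $A^\circ$. Its value of $\kappa_n$ at $\theta^0$ differs from that of the original model by $o(1)$. Apply Algorithms \ref{alg:1} and \ref{alg:2} to this conditional model, with a fixed $\epsilon'<\epsilon$. The total budget is $\epsilon'+o(1)$.

Theorem \ref{thm:upper} holds for arbitrary sequences of models and centers, so its bound is uniform in $A^\circ$. Averaging over $A^\circ$ and letting $\epsilon'\uparrow\epsilon$ and $\delta\downarrow0$ gives the upper bound.

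If $g''=0$ on $[2b_1,2b_2]$, then $\kappa_n\equiv0$. If $g''(t)\ne0$ for some $t$ in this interval, then $\kappa_n$ has a positive limit at $\alpha_i=\beta_j=t/2$. In both cases $\kappa_n$ is bounded. \qed

\subsection{Proof of Proposition \ref{prop:flip}}

Use the prior and notation from the proof of Theorem \ref{thm:lower}. By \eqref{eq:iso}, $\|w\|^2=\cD(w)-\tr H=N+o_P(n)$.

Condition on $\vartheta$, the flipped graph and $\tilde A$. The arcs of $A$ are then independent, with means bounded away from $0$ and $1$. So the sender blocks of $R_0=n^{-1/2}\sum(\tilde a_e-a_e)U_e$ are independent, with covariance at least $cI$. By the Berry--Esseen theorem, each has norm bounded below with probability at least $1/2$. Hence $\|R_0\|^2\ge c'n$ with probability tending to one, for some $c'>0$.

By \eqref{eq:ibp}, $w^\top R_0=O_P(\|R_0\|)$. If both graphs satisfy (G1), then \eqref{eq:R} gives $\|\tilde w-w-R_0\|=O_P(n^{0.02})$. Consider the test that accepts when (G1) holds and $\|w\|^2\le N+c'n/2$. It accepts $(\vartheta,A)$ with probability tending to one, and $(\vartheta,\tilde A)$ with probability tending to zero. \qed

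\begin{thebibliography}{99}

\bibitem[Awan and Cai(2020)]{ac}
Awan, J. and Cai, Z. (2020). One step to efficient synthetic data. arXiv:2006.02397.

\bibitem[Barber and Janson(2022)]{bj}
Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{The Annals of Statistics}, 50(5):2514--2544.

\bibitem[Chang et al.(2024)]{chang}
Chang, J., Hu, Q., Kolaczyk, E. D., Yao, Q., and Yi, F. (2024). Edge differentially private estimation in the $\beta$-model via jittering and method of moments. \emph{The Annals of Statistics}, 52(2):708--728.

\bibitem[Dwork et al.(2006)]{dmns}
Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography Conference}, 265--284.

\bibitem[Efron(1975)]{efron}
Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). \emph{The Annals of Statistics}, 3(6):1189--1242.

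\bibitem[Hehir et al.(2022)]{hsn}
Hehir, J., Slavkovi\'c, A., and Niu, X. (2022). Consistent spectral clustering of network block models under local differential privacy. \emph{Journal of Privacy and Confidentiality}, 12(2).

\bibitem[Karwa et al.(2017)]{kks}
Karwa, V., Krivitsky, P. N., and Slavkovi\'c, A. B. (2017). Sharing social network data: differentially private estimation of exponential family random-graph models. \emph{Journal of the Royal Statistical Society, Series C}, 66(3):481--500.

\bibitem[Karwa and Slavkovi\'c(2016)]{ks}
Karwa, V. and Slavkovi\'c, A. (2016). Inference using noisy degrees: differentially private $\beta$-model and synthetic graphs. \emph{The Annals of Statistics}, 44(1):87--112.

\bibitem[Le Cam(1964)]{lecam}
Le Cam, L. (1964). Sufficiency and approximate sufficiency. \emph{The Annals of Mathematical Statistics}, 35(4):1419--1455.

\bibitem[Mandal and Nandy(2026)]{mn}
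Mandal, B. and Nandy, S. (2026). Privacy utility trade offs for parameter estimation in degree heterogeneous higher order networks. arXiv:2602.03948.

\bibitem[McGregor et al.(2010)]{mmprtv}
McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., and Vadhan, S. (2010). The limits of two-party differential privacy. In \emph{IEEE Symposium on Foundations of Computer Science}, 81--90.

\bibitem[Nissim et al.(2007)]{nrs}
Nissim, K., Raskhodnikova, S., and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. In \emph{ACM Symposium on Theory of Computing}, 75--84.

\bibitem[Nourdin and Peccati(2012)]{np}
Nourdin, I. and Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.

\bibitem[Raskhodnikova et al.(2021)]{rsss}
Raskhodnikova, S., Sivakumar, S., Smith, A., and Swanberg, M. (2021). Differentially private sampling from distributions. In \emph{Advances in Neural Information Processing Systems 34}.

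\bibitem[Sun et al.(2025)]{syj}
Sun, X., Yan, T., and Jiang, B. (2025). Inference in the $p_0$ model for directed networks under local differential privacy. arXiv:2512.21700.

\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Vershynin(2018)]{ver}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Vishwanath and Hehir(2025)]{vh}
Vishwanath, S. and Hehir, J. (2025). Signal recovery from random dot-product graphs under local differential privacy. arXiv:2504.17274.

\bibitem[Yan(2021)]{yan}
Yan, T. (2021). Directed networks with a differentially private bi-degree sequence. \emph{Statistica Sinica}, 31(4):2031--2050.

\end{thebibliography}
\end{document}
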